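# Nonrandomized Admissible Bayes Rules in Undominated Models That Allow Contamination

Claude

*Autonomous unpublished manuscript*

Balder proved that in a dominated decision problem each prior has a Bayes rule that is both nonrandomized and admissible. We extend this theorem to i.i.d. samples from Borel models that are dominated only on a part of the observation space, possibly empty. On the remaining part the model must allow small contaminations by point masses which hardly change the loss, and the loss must be continuous in the action and independent of the sample. Actions range over a compact set, and beyond the dominated case we require finite risks and a finite prior that integrates the norm of the loss. The theorem contains Balder's. It applies to the model of all distributions and to gross-error neighborhoods of arbitrary Borel models. Counterexamples show that neither the contamination condition nor the two restrictions on the loss can be omitted.

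*AMS subject classification:* 62C10, 62C15, 62G05.

*Key words and phrases:* Admissibility, Bayes rule, undominated model, contamination, stepwise Bayes procedure.

## 1. INTRODUCTION

The subject of this paper is the existence of decision rules that are simultaneously nonrandomized, admissible and Bayes for a given prior. Balder [2, Theorem 4] obtained such rules in a general version of the model of Wald [20] and Le Cam [15], assuming domination by a σ-finite measure. This assumption makes the set of rules compact, but it excludes the usual nonparametric and robust models. Without it the theorem is false. A prior determines its Bayes rules only up to null sets of the marginal distribution, and other parameters may charge these sets.

We shall show that domination can be replaced, wholly or in part, by the condition that the model allows small contaminations by point masses. Where domination is given up, we need standard Borel spaces and a more regular loss; the precise hypotheses are (A1)–(A3) below, together with an integrability condition on the prior. The dominated theorem is included with no additional hypotheses.

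There are several earlier approaches to undominated problems. Pitcher [18] replaces domination by a compactness condition, which the model of all Borel distributions on the line does not satisfy. Le Cam's generalized procedures [16] form a compact set, but need not be functions of the sample. Duanmu, Roy and Schrittesser [6, 7] characterize extended admissibility and admissibility by nonstandard priors; this does not provide an admissible Bayes rule for a prescribed prior. Particular nonparametric estimators were proved admissible in [4, 5, 17]. We know of no earlier existence theorem for general priors in these nonparametric models or in gross-error models.

Our proof uses the stepwise Bayes idea of Hsuan [9] (see [12] for a recent treatment with finitely many states), approximation of priors in the spirit of Blyth [3], and the extreme point argument of [2]. The passage from almost all samples to all samples recalls Joshi's arguments in survey sampling [11]. The main new step is Lemma 2, which makes countably many priors control uncountably many, possibly mutually singular, posteriors.

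Section 2 describes the model. Section 3 leads up to the main result, Theorem 5. Section 4 contains applications, and the counterexamples are collected in an appendix.

## 2. A MODEL FOR UNDOMINATED DECISION PROBLEMS

Let $S$ carry a countably generated σ-algebra, let $\Theta$ be a measurable space, and let $\theta\mapsto P_\theta$ be a transition probability from $\Theta$ to $S$. The sample takes values in $X=S^n$, $n\ge1$, and has law $P_\theta^n$. We write $[s]$ for the unit mass at a point $s$ of any space. Measures are normed by total variation.

We describe decisions as in [2]. Let $C$ be a separable Banach lattice, and let $M_1^+$ be the positive part of its dual unit ball, which is compact and metrizable in the weak\* topology. Let $\Gamma$ be a measurable multifunction on $X$ whose values are nonempty closed faces of $M_1^+$. A *rule* is a measurable selector $\delta$ of $\Gamma$. It is *nonrandomized* if every $\delta(x)$ is an extreme point of $\Gamma(x)$.

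The *loss sequence* is an increasing sequence of jointly measurable maps $l_j:\Theta\times X\to C$, bounded below by some $k_1\in C$, with $l_j(\theta,\cdot)$ integrable for $P_\theta^n$. A *prior* is a positive measure $\tau$ on $\Theta$, required to be finite unless $k_1\ge0$. The risk and the Bayes risk are

$$R(\theta,\delta)=\lim_j\int\langle\delta(x),l_j(\theta,x)\rangle\,P_\theta^n(dx),\qquad r(\tau,\delta)=\int R(\theta,\delta)\,\tau(d\theta).$$

A rule $d$ is *Bayes* for $\tau$ if it minimizes $r(\tau,\cdot)$. It is *admissible* if every rule $\delta$ with $R(\cdot,\delta)\le R(\cdot,d)$ has $R(\cdot,\delta)=R(\cdot,d)$.

Split $S$ into disjoint measurable sets $S_0$ and $S_1$, either of which may be empty. Put $X_0=S_0^n$ and $X_1=X\setminus X_0$. We assume the following.

**(A1)** The restrictions of the $P_\theta$ to $S_0$ are dominated by a σ-finite measure $\mu$.

We denote jointly measurable densities of these restrictions by $f_\theta$. *Only if $S_1\neq\emptyset$* do we make two further assumptions.

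**(A2)** The spaces $S_1$ and $\Theta$ are standard Borel, all risks are finite, and there is a measurable $l:\Theta\to C$ such that $l_j(\theta,x)=l(\theta)$ for all $j$ and all $x\in X_1$.

**(A3)** There is a Borel set $\Theta^\circ\subset\Theta$, dense for the pseudometric $\|P_\theta-P_{\theta'}\|+\|l(\theta)-l(\theta')\|$, with the following property. For all $\theta\in\Theta^\circ$, $s\in S_1$ and $\eta>0$ there are $\theta'\in\Theta^\circ$ and $\varepsilon\in(0,\eta)$ such that

$$P_{\theta'}=(1-\varepsilon)P_\theta+\varepsilon[s],\qquad\|l(\theta')-l(\theta)\|<\eta.$$

**EXAMPLE 1.** For $n=1$ and $S_1=\emptyset$ we have the setting of [2, Theorem 4].

**EXAMPLE 2.** Let $A$ be a compact metric action space, let $C=\mathscr C(A)$, and let $\Gamma(x)$ consist of all probability measures on $A$. Rules are then transition probabilities, and nonrandomized rules are measurable maps $X\to A$. By (A2), the loss on $X_1$ is a function $l(\theta,a)$, continuous in $a$.

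**EXAMPLE 3.** In Example 2 take $A=S=S_1=[0,1]$. Let $\Theta$ consist of all distributions on $S$, and let $l(P,a)=(a-\int s\,P(ds))^2$. Then (A1)–(A3) hold with $\Theta^\circ=\Theta$.

*Remark 1.* Coercive losses on noncompact action spaces, as in [2, Example 3], are not covered when $S_1\ne\emptyset$. Nor is the model of all nonatomic distributions, which is undominated and allows no point contamination.

## 3. DECISION THEORETICAL RESULTS

A real sequence indexed by an ordinal is *lexicographically nonnegative* if it vanishes or its first nonzero term is positive. Besides disintegration, we use three standard facts.

**(F1)** Let $Y,Z$ be standard Borel spaces, and let a Borel subset of $Y\times Z$ have a nonempty section over each $y$. For any finite measure on $Y$, some Borel map $Y\to Z$ selects a point of almost every section [13, Theorem 18.1].

**(F2)** Consider measurable multifunctions with nonempty compact values in a compact metric space. This class is closed under countable decreasing intersections. It is also closed under taking the pointwise set of minimizers of a function that is measurable in its first argument and continuous in its second [1, Lemma 18.4, Theorem 18.19].

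**(F3)** Suppose that integrable functions, indexed by a countable ordinal, form a lexicographically nonnegative sequence almost everywhere. Then either they all vanish almost everywhere, or the first which does not has a positive integral. (That function is almost everywhere nonnegative.)

We first study an auxiliary problem. Let $S_1$ and $\Xi$ be nonempty standard Borel spaces, and let $\xi\mapsto Q_\xi$ be a kernel from $\Xi$ to $S_1$ of mass at most $2$. Let $L$ be a Borel map from $\Xi$ into the unit ball of a separable Banach space $B$, whose range spans a dense subspace. Suppose that a Borel set $\Xi^\circ$ is dense in $\Xi$ for $\|Q_\xi-Q_{\xi'}\|+\|L(\xi)-L(\xi')\|$. Suppose also that for all $\xi\in\Xi^\circ$, $s\in S_1$ and $\eta>0$ there are $\xi'\in\Xi^\circ$ and $\varepsilon\in(0,\eta)$ with

$$Q_{\xi'}=Q_\xi+\varepsilon[s],\qquad\|L(\xi')-L(\xi)\|<\eta.\tag{3.1}$$

Identify $S_1$ with a Borel subset of $[0,1)$. Let $W$ be the standard Borel space of *configurations* $w=[s_1]+\dots+[s_k]$, $k\ge0$, with repetitions allowed. Addition in $W$ defines a convolution $*$. Let $\sigma(w;\cdot)$ be the measure on $W^2$ that counts the $2^k$ splittings $w=u+y$ given by the subsets of $\{1,\dots,k\}$.

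For a measure $Q$ of mass at most $2$, let $E_Q$ be the image on $W$ of $\sum_{k\ge0}Q^k/k!$. Then $E_Q(\{0\})=1$, $\|E_Q\|\le e^2$ and $\|E_Q-E_{Q'}\|\le e^2\|Q-Q'\|$. The binomial formula gives

$$E_{Q+Q'}=E_Q*E_{Q'},\qquad E_Q\otimes E_Q=\int\sigma(w;\cdot)\,E_Q(dw).\tag{3.2}$$

These are forms of the superposition and Mecke formulas for Poisson processes [14].

Write $E_\xi=E_{Q_\xi}$. For a finite measure $\rho$ on $\Xi$ put

$$m_\rho=\int E_\xi\,\rho(d\xi),\qquad V_\rho=\int L(\xi)E_\xi\,\rho(d\xi),$$

and define $\hat m_\rho,\hat V_\rho$ likewise with $E_\xi\otimes E_\xi$ in place of $E_\xi$. The $B$-valued measure $V_\rho$ has an $m_\rho$-density of norm at most $1$, namely the conditional expectation of $L$ given the configuration. Both marginals of $\hat m_\rho$ are at most $e^2m_\rho$. Hence (3.2) yields

$$m_\rho(Z)=0\quad\Longrightarrow\quad m_\rho\{w:\ y\in Z\text{ for some }y\le w\}=0.\tag{3.3}$$

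Given $\eta>0$ and a finite measure on $\Xi^\circ\times W$, repeated use of (3.1), followed by (F1), gives a Borel map $\kappa:\Xi^\circ\times W\to\Xi^\circ$ such that, almost everywhere,

$$Q_{\kappa(\xi,u)}=Q_\xi+\nu,\qquad\|L(\kappa(\xi,u))-L(\xi)\|<\eta.\tag{3.4}$$

Here $\nu=\nu(\xi,u)$ is carried by the points of $u$ and gives positive mass to each of them. We call $\kappa$ an *$\eta$-contamination*. Put $\chi(\xi,u)=E_\nu(\{u\})$ where these conditions hold, and $\chi=0$ elsewhere. Then $\chi>0$ almost everywhere, and

$$E_{\kappa(\xi,u)}\ge\chi(\xi,u)\,[u]*E_\xi.\tag{3.5}$$

Fix finite measures $\pi_\alpha$ on $\Xi$, for $\alpha$ below a countable ordinal $\gamma$. A *chain* is a family $(\pi_\beta)$ of finite measures, indexed by a countable ordinal, which begins with the given ones and whose remaining terms are carried by $\Xi^\circ$. These remaining terms, and their indices, are called *inner*. A *continuation* is obtained by appending terms at the end.

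We abbreviate $m_{\pi_\beta}$ to $m_\beta$, and similarly for $V,\hat m,\hat V$. With a chain we associate a finite measure $\pi$, a combination of all its inner terms with strictly positive coefficients, and we put $m=m_\pi$.

Choose $\xi_i\in\Xi^\circ$ with $\{L(\xi_i)\}$ dense in $L(\Xi)$. Let $\mathscr O$ consist of the closed balls with centers $L(\xi_i)$ and radii $1/j$. Call a chain *closed* if $m\ne0$ and

1. each $\hat V_\alpha$, $\alpha<\gamma$, is a limit in variation of measures $\hat V_\beta$ with $\beta$ inner;
2. $m*m\ll m$;
3. for each $O\in\mathscr O$, a set is $m$-null whenever it is $m_\beta$-null for all inner $\pi_\beta$ carried by $L^{-1}(O)$.

**LEMMA 1.** *Every chain has a closed continuation, and the union of a sequence of successive closed continuations is closed. For a closed chain:*

(i) *each $V_\beta$ has a Borel $m$-density $c_\beta$, and for $m$-almost every $w$ the vectors $c_\beta(w)$ span a dense subspace of $B$;*

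(ii) *there is a function $k$, positive $m\otimes m$-almost everywhere, such that for every $\beta$ the $m\otimes m$-absolutely continuous part of $\hat V_\beta$ has density $k(u,y)c_\beta(u+y)$.*

*Proof.* Append $[\xi_1]$. For each $\alpha<\gamma$ and each $j$, use (F1) to move $\pi_\alpha$-almost every point into $\Xi^\circ$ by a distance less than $1/j$, and append the image of $\pi_\alpha$. This secures condition 1.

For every pair of inner indices $\alpha,\beta$, append the image $\rho$ of $\pi_\alpha\otimes m_\beta$ under a $1$-contamination. By (3.5), $m_\beta*m_\alpha\ll m_\rho$. For every inner $\beta$ and all $i,j$, append the image $\rho$ of $[\xi_i]\otimes m_\beta$ under a $1/j$-contamination. This measure is carried by the inverse image of the corresponding ball, and $m_\beta\ll m_\rho$ by (3.5). Repeating these two operations countably often gives conditions 2 and 3. Both conditions can be checked on one or two terms at a time, so they pass to unions.

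The densities $c_\beta$ exist for inner $\beta$. They exist for the other indices by condition 1, since $V_\beta=\hat V_\beta(\{0\}\times\cdot)$. For inner $\beta$ put $h_\beta=dm_\beta/dm$. If $\pi_\beta$ is carried by $L^{-1}(O)$, then $c_\beta\in h_\beta O$ almost everywhere. By condition 3, at almost every $w$ one of these $h_\beta(w)$ is positive. So the span of the $c_\beta(w)$ meets every $O\in\mathscr O$, which proves (i).

By (3.2), $\hat V_\beta$ has density $c_\beta(u+y)$ with respect to $\hat m_\pi$. For (ii) it therefore suffices to show that $m\otimes m\ll\hat m_\pi$. If $\hat m_\pi(Z)=0$, then $\sigma(w;Z)=0$ for $m$-almost every $w$, hence for $m*m$-almost every $w$. Since $\sigma(u+y;Z)\ge1$ for $(u,y)\in Z$, the set $Z$ is $m\otimes m$-null. ∎

For a closed chain and $u\in W$, let $\mathscr I(u)$ be the set of weak\* measurable maps $\Lambda$ from $W$ into the unit ball of $B^*$ such that

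- $(\langle\Lambda(y),c_\beta(u+y)\rangle)_\beta$ is lexicographically nonnegative for $m$-almost every $y$;
- $\int\langle\Lambda,dV_\beta\rangle\le0$ for every inner $\beta$.

One may think of $\Lambda$ as a proposed improvement of a rule on the samples that contain $u$.

For an inner index $\alpha$, write the $m_\alpha\otimes m_\alpha$-absolutely continuous part of $\hat V_\alpha$ as $m_\alpha(du)A_\alpha^u(dy)$. We regard $u\mapsto A_\alpha^u$ as a Borel map into the separable space $L^1(m_\alpha;B)$. Let $W_\alpha$ be the set of configurations containing no point $s$ with $m_\alpha(\{[s]\})>0$. Both objects depend on $\pi_\alpha$ alone.

**LEMMA 2.** *Let $\alpha$ be an inner index of a chain and let $\eta>0$. There is a continuation such that, in every closed chain that continues it,*

$$\int\langle\Lambda,dA_\alpha^u\rangle\le\eta\quad\text{for all }\Lambda\in\mathscr I(u)$$

*holds for all $u\in W_\alpha$ outside a set of $m_\alpha$-measure less than $\eta$.*

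*Proof.* We shall replace the posterior given $u$ by the posterior given one of countably many configurations $u'$. The absolutely continuous parts will nearly agree. The singular part belonging to $u'$ will lie where all earlier terms of the chain vanish, so that a new term can determine the lexicographic order there.

*Step 1: disintegration.* Write $\pi_\alpha(d\xi)E_\xi(du)=m_\alpha(du)\rho^u(d\xi)$, with probability measures $\rho^u$ on $\Xi^\circ$. Put $m^u=m_{\rho^u}$, $V^u=V_{\rho^u}$ and $A^u=A^u_\alpha$. Then

$$\hat m_\alpha=m_\alpha(du)m^u(dy),\qquad \hat V_\alpha=m_\alpha(du)V^u(dy).$$

Choose an $m_\alpha\otimes m_\alpha$-null Borel set $N$ off which $\hat m_\alpha$ is absolutely continuous, and denote its sections by $N^u$. For almost every $u$,

$$V^u=A^u+V^u|_{N^u}.\tag{3.6}$$

Moreover, for each fixed finite measure $\lambda$ on $W$,

$$m^u|_{N^u}\perp\lambda\quad\text{for }m_\alpha\text{-almost every }u.\tag{3.7}$$

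Indeed, take an $m_\alpha$-null set $Z$ off which $\lambda\ll m_\alpha$. For almost every $u$ we have $m_\alpha(N^u)=0$ and $m^u(Z)=0$. Then $N^u\setminus Z$ is $\lambda$-null and carries $m^u|_{N^u}$.

*Step 2: a partition.* Fix $\zeta>0$. Partition $W$ into countably many Borel sets $H$ on each of which $A^u$ varies by less than $\zeta$ in norm, and discard the $m_\alpha$-null ones. If $H(u)$ is the set containing $u$, put

$$\Omega(du,du',d\xi)=m_\alpha|_{W_\alpha}(du)\;m_\alpha(du'\mid H(u))\;\rho^{u'}(d\xi).$$

Take a $\zeta$-contamination $\kappa$ for the $(\xi,u)$-marginal of $\Omega$. Choose $K\ge1$ with $\Omega\{\chi<1/K\}<\zeta$. Put $g=1/\chi$ on $\{\chi\ge1/K\}$ and $g=0$ elsewhere.

Let $T_i(u)$ be the union of the half-open dyadic intervals of order $i$ that contain a point of $u$. If $u\in W_\alpha$, then $Q_\xi$ charges no point of $u$ for $\pi_\alpha$-almost every $\xi$. Hence, for almost every $u'$,

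$$m^{u'}\{y:y(T_i(u))>0\}\longrightarrow0\qquad(i\to\infty).$$

Fix $i$ so large that the $\Omega$-integral of this quantity is less than $\zeta/K$. Require also that the configurations with two distinct points in one interval of order $i$ have $m_\alpha$-measure less than $\zeta$, and discard them.

Divide what remains of $W_\alpha$ into countably many Borel cells $U$, according to $H(u)$ and to the masses which $u$ gives to the intervals of order $i$. On a cell, $T_i(u)$ is a fixed set $T$. Put $W_U=\{y:y(T)=0\}$ and

$$b_U(u')=\int_U\Big(\rho^{u'}\{\xi:g(\xi,u)=0\}+K\,m^{u'}(W\setminus W_U)\Big)\,m_\alpha(du).$$

Average $b_U$ with respect to $m_\alpha(\cdot\mid H)$, where $H\supset U$. These averages have sum less than $2\zeta$.

*Step 3: the new terms.* Treat the cells one after another. For $U\subset H$, choose $u'\in H$ such that $b_U(u')$ is at most its average, (3.6) holds at $u'$, and $m^{u'}|_{N^{u'}}$ is singular to $m_\beta$ for every term listed so far. This is possible by (3.7). Append first the image $\rho^+$ under $\kappa$ of

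$$g(\xi,u)\,\rho^{u'}(d\xi)\,m_\alpha|_U(du),$$

and then $\rho^{u'}$. This defines the continuation.

Addition is a Borel isomorphism from $U\times W_U$ onto $U+W_U=\{w:w|_T\in U\}$. We claim that

$$\big\|V_{\rho^+}|_{U+W_U}-(m_\alpha|_U)*(V^{u'}|_{W_U})\big\|\le e^2\big(\zeta m_\alpha(U)+b_U(u')\big).\tag{3.8}$$

To see this, write $E_\kappa=E_\nu*E_\xi$ where $g>0$, and split $E_\xi$ into its parts on and off $W_U$. The part off $W_U$ contributes at most $e^2Km_\alpha(U)m^{u'}(W\setminus W_U)$ in variation.

For the other part, let $y\in W_U$ and let $z$ be a configuration carried by the points of $u$. Then $z+y\in U+W_U$ exactly when $z=u$, because distinct points of $u$ lie in distinct intervals. So on $U+W_U$ this part contributes the integral of

$$g\chi\,L(\kappa)\,[u]*(E_\xi|_{W_U}).$$

This integrand differs from $L(\xi)\,[u]*(E_\xi|_{W_U})$ by at most $e^2(\zeta+1_{\{g=0\}})$ in variation. This proves (3.8).

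*Step 4: the estimate.* Pass to any closed continuation. Fix a cell $U$, and let $\beta^+$ be the index of its term $\rho^+$. Put

$$Y=W_U\cap N^{u'},\qquad J=m_\alpha|_U\otimes m^{u'}|_Y,\qquad v=dV^{u'}/dm^{u'}.$$

Let $J^+$ be the image of $J$ under addition. Since $J\ll m\otimes m$ and $m*m\ll m$, it has an $m$-density $j$.

For $\beta<\beta^+$, the measure $m^{u'}|_Y$ is carried by an $m_\beta$-null set. By (3.3), so is $J^+$. Consequently

$$c_\beta(u+y)=0\quad\text{for all }\beta<\beta^+,\text{ for }J\text{-almost every }(u,y).\tag{3.9}$$

Put $q(u,y)=c_{\beta^+}(u+y)/j(u+y)$, which is defined $J$-almost everywhere. Restricting (3.8) to $(U+Y)\cap\{j>0\}$ gives

$$\int\|q(u,y)-v(y)\|\,dJ\le e^2\big(\zeta m_\alpha(U)+b_U(u')\big).\tag{3.10}$$

Remove from $U$ the null set of those $u$ for which the section of (3.9) fails. This set does not depend on $\Lambda$. For any remaining $u$ and any $\Lambda\in\mathscr I(u)$, lexicographic nonnegativity gives $\langle\Lambda(y),q(u,y)\rangle\ge0$ for $m^{u'}$-almost every $y\in Y$. Since $\rho^{u'}$ is an inner term, (3.6) now yields

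$$0\ge\int\langle\Lambda,dV^{u'}\rangle\ge\int\langle\Lambda,dA^u\rangle-\psi(u),$$

where

$$\psi(u)=\zeta+m^{u'}(W\setminus W_U)+\int_Y\|q(u,y)-v(y)\|\,m^{u'}(dy).$$

By (3.10), the $m_\alpha$-integral of $\psi$ over all cells is at most $(1+e^2)(\|m_\alpha\|+2)\zeta$. The discarded configurations have measure less than $\zeta$. For sufficiently small $\zeta$, Markov's inequality completes the proof. ∎

For a closed chain let $D=\{s:m(\{[s]\})>0\}$, a countable set. Let $W^\circ$ consist of the configurations with no point in $D$. Call $u$ *rigid* if every member of $\mathscr I(u)$ vanishes $m$-almost everywhere.

**LEMMA 3.** *There is a closed chain for which $m$-almost every $u\in W^\circ$ is rigid.*

*Proof.* Start with a closed chain. Apply Lemma 2 successively to all its inner indices and all $\eta=1/i$, and then take a closed continuation. Repeat this countably often. The union is closed. For each of its inner indices $\alpha$ and $m_\alpha$-almost every $u\in W_\alpha$, we have $\int\langle\Lambda,dA^u_\alpha\rangle\le0$ for all $\Lambda\in\mathscr I(u)$. Note that $W^\circ\subset W_\alpha$.

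The measure $\hat m_\alpha$ is carried by $\{h_\alpha>0\}^2$, where $m\otimes m$ and $m_\alpha\otimes m_\alpha$ are equivalent. So $\hat V_\alpha$ has the same absolutely continuous part with respect to both. By Lemma 1(ii),

$$h_\alpha(u)A_\alpha^u=k(u,\cdot)\,c_\alpha(u+\cdot)\,m\quad\text{for }m\text{-almost every }u.$$

Thus for $m$-almost every $u\in W^\circ$,

$$\int k(u,y)\langle\Lambda(y),c_\alpha(u+y)\rangle\,m(dy)\le0\quad\text{for all }\Lambda\in\mathscr I(u).\tag{3.11}$$

This also holds for $\alpha<\gamma$. Indeed, by condition 1, $k(u,y)c_\alpha(u+y)$ is an $L^1(m\otimes m;B)$-limit of the corresponding functions with inner indices. Along a subsequence, almost all $u$-sections converge in $L^1(m;B)$.

Since $m*m\ll m$, Lemma 1 shows that for almost every $u$ the following holds for almost every $y$: $k(u,y)>0$, and the vectors $c_\alpha(u+y)$ span a dense subspace. For such $u$, (3.11) and (F3) give $\langle\Lambda(y),c_\alpha(u+y)\rangle=0$ almost everywhere for all $\alpha$. Hence $\Lambda=0$ almost everywhere. ∎

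A suitable choice of versions now removes all exceptional sets.

**PROPOSITION 4.** *Given $(\pi_\alpha)_{\alpha<\gamma}$, there are a closed chain and Borel versions $\bar c_\beta$ of its densities with the following property. Let $\Delta:W\to B^*$ be bounded and weak\* measurable. Suppose that $(\langle\Delta(w),\bar c_\beta(w)\rangle)_\beta$ is lexicographically nonnegative for every $w$, and that*

$$\int\langle\Delta,L(\xi)\rangle\,dE_\xi\le0\quad\text{for every }\xi\in\Xi.\tag{3.12}$$

*Then $\Delta(w)=0$ for every $w$.*

*Proof.* Take the chain of Lemma 3 and a conull Borel set $G_0$ such that all members of $G_0\cap W^\circ$ are rigid. Define

$$G_{i+1}=\{u:\ z\in G_i\text{ for all }z\le u,\ \text{ and }u+y\in G_i\text{ for almost every }y\}.$$

These Borel sets decrease, and they are conull by (3.3) and $m*m\ll m$. Their intersection $G$ contains $0$, which is an atom of $m$. If $u\in G$, then $G$ contains every $z\le u$ and almost every $u+y$.

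Define the *core* of $w$ as the set of points that occur in some minimal member of $\{z\le w:z\notin G\}$. Let $w^\flat$ be $w$ with all copies of these points deleted. The map $w\mapsto w^\flat$ is Borel and is the identity on $G$. Also $w^\flat\in G$, for otherwise $w^\flat$ would contain a minimal configuration outside $G$, whose points have been deleted. Put $\bar c_\beta(w)=c_\beta(w^\flat)$.

For *every* $u\in W^\circ$ we have

$$(u+y)^\flat=u^\flat+y\quad\text{for }m\text{-almost every }y.\tag{3.13}$$

Indeed, almost every $y$ shares no point with $u$ and satisfies $z+y\in G$ for each of the finitely many $z\le u$ in $G$. Fix such a $y$, and suppose $z+y'\notin G$ with $z\le u$ and $y'\le y$. Then $z\notin G$, so minimality of $z+y'$ forces $y'=0$. Thus $u+y$ and $u$ have the same core, and (3.13) follows.

Now let $\Delta$ be as stated, with $\|\Delta\|\le1$. We claim that for every $u\in W^\circ$,

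$$\Delta(u+y)=0\quad\text{for }m\text{-almost every }y.\tag{3.14}$$

Fix distinct $s_1,\dots,s_p\notin D$, and identify the configurations carried by them with multi-indices. Write $z\prec u$ if $z_i<u_i$ at the last index where they differ. This is a well-ordering, and we prove (3.14) by induction along it.

Assume (3.14) for all $z\prec u$. For $\pi$-almost every $\xi\in\Xi^\circ$, the countably many functions $\Delta(z+\cdot)$, $z\prec u$, vanish $E_\xi$-almost everywhere. Fix such a $\xi$ and $\eta\in(0,1)$. Applying (3.1) $p$ times, we find $\xi'$ with

$$Q_{\xi'}=Q_\xi+\sum_i\varepsilon_i[s_i],\qquad\|L(\xi')-L(\xi)\|<\eta,\qquad0<\varepsilon_i<\eta\prod_{j<i}\varepsilon_j^{u_j}.$$

In multi-index notation, $\varepsilon^z\le\eta\varepsilon^u$ whenever $z\succ u$. By (3.2) and (3.12),

$$\sum_z\frac{\varepsilon^z}{z!}\int\langle\Delta(z+y),L(\xi')\rangle\,E_\xi(dy)\le0.$$

The terms with $z\prec u$ vanish. Dividing by $\varepsilon^u/u!$, we obtain

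$$\int\langle\Delta(u+y),L(\xi)\rangle\,E_\xi(dy)\le e^2\eta\,(1+u!\,e^p).$$

Let $\eta\downarrow0$ and integrate with respect to any inner $\pi_\beta$. This gives $\int\langle\Delta(u+\cdot),dV_\beta\rangle\le0$. Together with (3.13), it shows that $\Delta(u+\cdot)\in\mathscr I(u^\flat)$. Since $u^\flat\in G\cap W^\circ$ is rigid, (3.14) follows.

Finally, any $w$ equals $u+y$ with $u\in W^\circ$ and $y$ carried by $D$. Since $m*m\ll m$, this $y$ is an atom of $m$. Hence (3.14) gives $\Delta(w)=0$. ∎

We return to the model of Section 2. For $n=1$ and $S_1=\emptyset$, the following result is [2, Theorem 4].

**THEOREM 5.** *Assume* (A1), *and let $\tau$ be a prior. If $S_1\ne\emptyset$, assume also* (A2), (A3) *and $\int(1+\|l(\theta)\|)\,\tau(d\theta)<\infty$. Then some nonrandomized rule is Bayes for $\tau$ and admissible among all rules.*

*Proof.* Write $R=R_0+R_1$ and $r=r_0+r_1$ for the contributions of $X_0$ and $X_1$. The function $r_1(\tau,\cdot)$ is bounded. If $r_0(\tau,\cdot)\equiv+\infty$, every rule is Bayes, and we replace $\tau$ by the zero measure.

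*Step 1: the rule on $X_0$.* Let $F_0$ be the set of rules on $X_0$, modulo $\mu^n$-null sets. By [2, Theorems 1 and 3], it is convex, weak\* compact and metrizable, its extreme points are the classes of nonrandomized rules, and each $R_0(\theta,\cdot)$ is affine and lower semicontinuous on it. By Fatou's lemma, $r_0(\tau,\cdot)$ is also lower semicontinuous.

Put $\tau_0=\tau$. Recursively, let $F_{\alpha+1}$ be the set of minimizers of $r_0(\tau_\alpha,\cdot)$ on $F_\alpha$, and take intersections at limit ordinals. For $\alpha\ge1$ choose $\tau_\alpha=[\theta_\alpha]$ with $R_0(\theta_\alpha,\cdot)$ nonconstant on $F_\alpha$, as long as this is possible.

All these minima are finite, so the $F_\alpha$ are nonempty closed faces of $F_0$. From $\alpha=1$ on they decrease strictly. As $F_0$ has a countable base, the process stops at a countable ordinal $\gamma\ge1$. Every $R_0(\theta,\cdot)$ is then constant on $F_\gamma$. Choose an extreme point of $F_\gamma$, and let $d$ on $X_0$ be a nonrandomized rule representing it.

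If $S_1=\emptyset$, omit Steps 2 and 3, and read all terms involving $\Delta$ in Step 4 as zero.

*Step 2: the rule on $X_1$.* Put $\Xi=\Theta\times[1,2)$, $\Xi^\circ=\Theta^\circ\times[1,2)$ and $a(\theta)=n2^n(1+\|l(\theta)\|)$. For $\xi=(\theta,t)$ let $Q_\xi=tP_\theta|_{S_1}$. Define $L(\xi)$ in the $\ell^1$-sum of the separable spaces $L^1(S_0^{n-k},\mu^{n-k};C)$, $1\le k\le n$, by

$$L(\xi)_k(z)=\frac{l(\theta)}{a(\theta)}\prod_{i=1}^{n-k}tf_\theta(z_i).$$

The summand with $k=n$ is $C$. We have $\|L\|\le1$. Let $B$ be the closed span of $L(\Xi)$.

The density of $\Xi^\circ$ follows from (A3). So does (3.1): take $\xi'=(\theta',t')$ with $t'=t/(1-\varepsilon)$. For small $\varepsilon$ we have $t'<2$, $Q_{\xi'}=Q_\xi+t'\varepsilon[s]$, and $t'f_{\theta'}=tf_\theta$ almost everywhere.

Apply Proposition 4 to $\pi_\alpha=(a\tau_\alpha)\otimes[1]$, $\alpha<\gamma$. Choose jointly measurable functions $\bar c_{\beta,k}(w,z)$ that represent the $k$th component of $\bar c_\beta(w)$ for every $w$. (Approximate $\bar c_\beta$ uniformly within $2^{-i}$ by countably valued Borel maps, and take pointwise limits where they exist.)

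Let $x\in X_1$ have $k$ coordinates in $S_1$. Let $w$ be their configuration, and let $z$ list the other coordinates in their original order. Starting from $\Gamma(x)$, minimize successively the functionals $\langle\cdot,\bar c_{\beta,k}(w,z)\rangle$, taking intersections at limit ordinals. Then do the same with a dense sequence in $C$. What remains is a one-point face $\{d(x)\}$ of $\Gamma(x)$. By (F2), $d$ is measurable, so it is a nonrandomized rule on $X$.

*Step 3: comparison with another rule $\delta$.* Let $w=[s_1]+\dots+[s_k]$ with $1\le k\le n$. For an injection $\iota:\{1,\dots,k\}\to\{1,\dots,n\}$, let $x_\iota(z)$ be the sample with $s_i$ in position $\iota(i)$ and with $z$, in order, in the other positions. For $b\in B$ put

$$\langle\Delta(w),b\rangle=\sum_\iota\int\big\langle(\delta-d)(x_\iota(z)),b_k(z)\big\rangle\,\mu^{n-k}(dz).$$

Put $\Delta(w)=0$ for all other $w$. Then $\Delta$ is bounded and weak\* measurable. By the construction of $d$ and (F3), $(\langle\Delta(w),\bar c_\beta(w)\rangle)_\beta$ is lexicographically nonnegative for every $w$.

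Each set of $k$ positions is the range of $k!$ injections. Therefore

$$\int\langle\Delta,L(\xi)\rangle\,dE_\xi=\frac{t^n}{a(\theta)}\big(R_1(\theta,\delta)-R_1(\theta,d)\big).\tag{3.15}$$

For $\alpha<\gamma$ the number $r(\tau_\alpha,d)$ is finite, and integration of (3.15) gives

$$r(\tau_\alpha,\delta)-r(\tau_\alpha,d)=\big(r_0(\tau_\alpha,\delta)-r_0(\tau_\alpha,d)\big)+\int\langle\Delta,\bar c_\alpha\rangle\,dm.\tag{3.16}$$

*Step 4: optimality.* For $\alpha=0$ both terms on the right of (3.16) are nonnegative. Hence $d$ is Bayes.

Suppose that $R(\cdot,\delta)\le R(\cdot,d)$. We show by induction on $\alpha<\gamma$ that $\delta|_{X_0}\in F_{\alpha+1}$ and that $\langle\Delta,\bar c_\alpha\rangle=0$ almost everywhere. If this holds at all earlier indices, then $\delta|_{X_0}\in F_\alpha$ and $\langle\Delta,\bar c_\alpha\rangle\ge0$ almost everywhere. Both terms on the right of (3.16) are then nonnegative, while the left side is nonpositive. So both vanish, which completes the induction.

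It follows that $\delta|_{X_0}\in F_\gamma$, whence $R_0(\cdot,\delta)=R_0(\cdot,d)$. If $S_1=\emptyset$, this proves admissibility. Otherwise the risks are finite, so $R_1(\cdot,\delta)\le R_1(\cdot,d)$. By (3.15) and Proposition 4, $\Delta=0$. Using (3.15) again, we conclude that $R(\cdot,\delta)=R(\cdot,d)$. ∎

## 4. SOME APPLICATIONS TO NONPARAMETRIC AND ROBUST DECISION PROBLEMS

In this section $S$ is standard Borel, $S_1=S$, the sample size is arbitrary, and the rules are those of Example 2. Losses are bounded, measurable in the parameter, and continuous on the compact metric action space $A$.

**COROLLARY 6.** *Let $\Theta$ be a convex Borel set of probability measures on $S$ that contains all unit masses. Suppose that*

$$\lim_{\varepsilon\downarrow0}\,\sup_{a\in A}\big|l((1-\varepsilon)P+\varepsilon[s],a)-l(P,a)\big|=0\qquad(P\in\Theta,\ s\in S).$$

*Then every finite prior on $\Theta$ has a nonrandomized admissible Bayes rule.*

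*Proof.* Apply Theorem 5 with $\Theta^\circ=\Theta$. ∎

For instance, let an arbitrary distribution function $F$ on the line be estimated with loss $\int(F-a)^2\,d\omega$, where $\omega$ is a finite measure. Take for $A$ the nondecreasing functions with values in $[0,1]$. By Helly's theorem this set is compact in $L^2(\omega)$, and Corollary 6 applies. By strict convexity, each Bayes rule equals the posterior mean almost surely under the marginal distribution. Hence, for this loss, *the posterior mean of $F$ under any proper prior has a version that is admissible in the model of all distributions*. The prior need not be a Dirichlet process [8], and no condition on its support is required.

A second instance is stochastic programming with an unknown distribution. Let $h(a,s)$ be a bounded cost, measurable in $s$ and continuous in $a$. After observing $n$ draws from $P$, one chooses $a$ and incurs the expected cost $l(P,a)=\int h(a,s)\,P(ds)$. For every proper prior on $P$, Corollary 6 provides a deterministic Bayes optimal policy. No other policy, randomized or not, performs at least as well for every $P$ and better for some $P$.

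Our last application concerns the gross-error model of Huber [10].

**COROLLARY 7.** *Let $t\mapsto F_t$ be any transition probability from a standard Borel space to $S$, with loss $l(t,a)$, and let $0<\varepsilon_0\le1$. Consider the model*

$$P_{(t,\varepsilon,H)}=(1-\varepsilon)F_t+\varepsilon H,$$

*where $0\le\varepsilon\le\varepsilon_0$ and $H$ ranges over all probability measures on $S$. Every finite prior on $(t,\varepsilon,H)$ has a nonrandomized admissible Bayes rule.*

*Proof.* The set $\Theta^\circ=\{\varepsilon<\varepsilon_0\}$ is dense. Contaminating one of its members by a mass $\varepsilon'$ at $s$ gives a member of the model with the same $t$ and with contamination level $1-(1-\varepsilon)(1-\varepsilon')$. This level is less than $\varepsilon_0$ for small $\varepsilon'$. Thus (A3) holds, and Theorem 5 applies. ∎

## APPENDIX: THE ROLE OF THE HYPOTHESES

Throughout, $n=1$, $S_1=S$, and $\lambda$ is Lebesgue measure.

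**EXAMPLE 4** (no contamination). Let $S=A=[0,1]$, let the model consist of $\lambda$ and the unit masses, and estimate the mean with squared error loss. A Bayes rule for the prior $[\lambda]$ takes the action $1/2$ almost everywhere, hence at some $s\ne1/2$. Changing this one action to $s$ lowers the risk at $[s]$ and changes no other risk. So no Bayes rule is admissible. By Corollary 7, passing to an arbitrarily small gross-error neighborhood restores existence.

**EXAMPLE 5** (failure of (A3) at one parameter). In the model of all distributions on $[0,1]$, test $P=\lambda$ against $P\neq\lambda$ with zero–one loss. The set $\Theta^\circ=\Theta\setminus\{\lambda\}$ has the contamination property, and only $\lambda$ is missing from its closure. A Bayes rule for $[\lambda]$ accepts with certainty at some $s$. Rejecting at $s$ instead raises no risk and lowers the risk at $[s]$. Again no Bayes rule is admissible.

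**EXAMPLE 6** (semicontinuous or sample-dependent loss). The following is a variant, with a proper prior, of Stone's Flatland example [19]. Let $S=[0,1)$, $A=[0,1]$ and $\phi(t)=2t\bmod1$. For $t\in S$ put

$$F_t=\tfrac12[\phi(t)]+\tfrac14[t/2]+\tfrac14[(t+1)/2].$$

Take the model of Corollary 7 with $\varepsilon_0=1/6$, but with the loss $1_{\{a\ne t\}}$. This loss is bounded, is unaffected by contamination, and is given by the loss sequence $\min(1,j|a-t|)$.

Let the prior make $t$ uniform and $\varepsilon=0$. The joint law of $(t,x)$ is symmetric, so the posterior of $t$ given $x$ is $F_x$. Every Bayes rule therefore takes the action $\phi(x)$ for almost every $x$.

Images and inverse images of null sets under $\phi$ are null. So for any Bayes rule there is a sequence $(t_i)_{i\in\mathbb Z}$ of irrational points with $t_{i+1}=\phi(t_i)$, such that the rule takes the action $t_{i+1}$ at $t_i$. These points are distinct. For every $i$, change the action at $t_i$ to $t_{i-1}$.

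If $t$ is not in the sequence, the risk is unchanged. If $t=t_i$, the decision becomes correct at $x=t_{i+1}$ and ceases to be correct at $x=t_{i-1}$. The risk then falls by at least

$$\frac{1-\varepsilon}{2}-\frac{1-\varepsilon}{4}-\varepsilon>0.$$

Thus no Bayes rule is admissible, and continuity of the loss in (A2) cannot be weakened to lower semicontinuity.

The same argument applies when there are just three actions, standing for the guesses $\phi(x)$, $x/2$ and $(x+1)/2$. The loss is then continuous in the action but depends on $x$. Hence arbitrary measurable dependence of the loss on the sample cannot be allowed on $X_1$ either.
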